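# Quantile Regression Forests without Honesty: Pointwise Consistency for Every Diverging Leaf Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression forests use the responses twice, to place the splits and to fill the leaves. The consistency proof of Meinshausen (2006) treats the resulting weights as fixed. Later proofs separate the two uses or need leaves of at least logarithmic size. This paper shows that neither is necessary for balanced trees whose candidate variables are scored one at a time, as in CART. At every point where the joint law satisfies a weak continuity condition, the expected Kolmogorov error is at most a constant times $k^{-1/2}$ plus the usual smoothing bias. Here $k$ is the minimal leaf size, which may grow arbitrarily slowly. For unrestricted splitting rules, consistency can fail when $k$ is of order $\log\log n$. The proof treats the growth of a tree as an exchange of messages between the columns of the data matrix.

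**Keywords:** quantile regression, random forests, honesty, relative entropy

## 1. Introduction

Consider a real response $Y$ and a predictor $X\in[0,1]^p$, with conditional distribution function $F(y|x)=P(Y\le y|X=x)$. Quantile regression forests (Meinshausen, 2006) estimate $F(\cdot|x)$ from the responses that share a leaf with $x$. Theorem 1 of that paper asserts consistency at every $x$ for balanced, randomized trees whose leaves hold $o(n)$ observations and whose minimal leaf size $k$ tends to infinity.

**Using the Responses Twice** The proof of that theorem applies a law of large numbers as if the leaves did not depend on the responses, as Elie-Dit-Cosaque and Maume-Deschamps (2022) point out. A greedy tree, however, searches for leaves with unusual responses. Honest forests remove the difficulty by splitting the sample (Wager and Athey, 2018; Athey et al., 2019; Bladt and Lemvig, 2026). Bettinger and Portier (2026) get a similar effect by growing each tree on a small resample, with at least order $\log n$ in-bag points per leaf.

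**Earlier Bounds** Without such a separation, the standard tool is concentration over all rectangles. Elie-Dit-Cosaque and Maume-Deschamps (2022) prove almost sure consistency for leaves somewhat larger than $\sqrt n$. Wager and Walther (2015) need $k\gg\log n\log\log n$ in fixed dimension. Bettinger et al. (2026) bound the stochastic error of a leaf mean by a multiple of $\sqrt{\log n/k}$, for any splitting rule and uniformly in $x$. Some growth of $k$ is needed, since forests with a fixed node size can be inconsistent however many trees are averaged (Chetverikov et al., 2026).

**The Cost of Greedy Splits** The bounds above ignore how splits are found. CART computes the best cut in each candidate variable without looking at the other variables, and then compares the scores. This property is shown here to reduce the stochastic error at any given point to order $k^{-1/2}$, the order for an honest tree. No subsampling, moment condition or condition on signal strength is required, and the scores may be arbitrary. For unrestricted rules, the leaf size needed for consistency turns out to be governed by $\log\log n$. In particular, the 2006 theorem is false if it is read as covering all response-dependent rules.

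The proof borrows from communication complexity. Independent inputs remain independent given the transcript of a protocol, a fact central to the lower bound of Babai et al. (1986) for set disjointness. Disclosing coordinates to keep the others nearly uniform is an idea from simulation theorems (Raz and McKenzie, 1999; Göös et al., 2017). Lemma 3 is in the spirit of Chakrabarti and Regev (2012), and the use of information to bound selection bias follows Russo and Zou (2016).

Sections 2 and 3 define the trees and the estimator. Section 4 contains the theorem and its proof. Section 5 shows that neither of the two new assumptions can be omitted.

## 2. Random Forests

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $n\ge3$. The covariates form a matrix $(X_{ij})$ with rows $i$ and columns $j$.

A tree depends on a random parameter $\theta$ that is independent of the data. It consists of a nonempty candidate set $M\subseteq\{1,\ldots,p\}$ for each node of the infinite binary tree, and a component $\theta_0$ holding all other randomness, such as bootstrap counts. The candidate sets are i.i.d. and independent of $\theta_0$. Starting from $[0,1]^p$, each node is declared a leaf or is cut in one of its candidate variables. The decision is a measurable function of the data, $\theta_0$, and the candidate sets of the node and its ancestors.

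**Some Notation** A point $x\in[0,1]^p$ is fixed throughout. The nodes containing it are $A_0\supset A_1\supset\cdots$, ending in the leaf $R_x$. Their candidate sets are $M_0,M_1,\ldots$, continued below the leaf along left children. Thus $M_t$ is independent of the data, $\theta_0$ and $M_0,\ldots,M_{t-1}$.

A box is a product of intervals. A box $R$ has volume $|R|$ and contains $m(R)$ of the $n$ observations, and $m_t=m(A_t)$. The empirical distribution function of the responses in $R$ is $G_R$, and $F_R(y)=P(Y\le y|X\in R)$. The symbol $\|\cdot\|$ denotes the supremum norm, which is also used for diameters.

## 3. Quantile Regression Forests

The estimate of Meinshausen (2006), based on $B$ trees with identically distributed parameters, is

$$\hat F(y|x)=\frac1B\sum_{s=1}^B G_{R_x(\theta^{(s)})}(y).\tag{1}$$

Its generalized inverse $\hat Q_\alpha(x)$ estimates the conditional $\alpha$-quantile $Q_\alpha(x)$.

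**Coordinatewise Rules** The *common information* at a node consists of all responses, $\theta_0$, and the boxes, candidate sets and sets of row indices of the node and its ancestors. A rule is called *coordinatewise* if it acts as follows at a node with row set $I$.

a) For each candidate $j$, a score in $[-\infty,\infty)$ and two indices $i,i'\in I$ are computed from $(X_{lj})_{l\in I}$ and the common information.

b) If all scores are $-\infty$, the node is a leaf. Otherwise the candidate $j$ with the largest score is selected, with ties resolved by the common information.

c) The cut point is a function of $j$, its indices $i,i'$, the entries $X_{ij},X_{i'j}$, and the common information.

For CART, with or without bagging, the score is the largest admissible decrease in squared error, and the cut is the midpoint of two neighbouring entries. Any other criterion that compares the responses in the two children is covered in the same way.

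## 4. Consistency

**Assumptions** The first four assumptions parallel Assumptions 1–4 of Meinshausen (2006).

**Assumption 1** *$X$ has a density $g$ on $[0,1]^p$ with $1/L\le g\le L$.*

**Assumption 2** *Every leaf contains between $k$ and $K$ observations, where $1\le k\le K\le n$.*

**Assumption 3** *There are $\pi>0$ and $\gamma\in(0,1/2]$ such that $P(M=\{j\})\ge\pi$ for every $j$, and each child receives at least a fraction $\gamma$ of the observations of its parent.*

Sometimes offering a variable alone is the usual way to guarantee that it is chosen with positive probability. It happens for *mtry* equal to one and for the random *mtry* of Athey et al. (2019). For $\gamma\le1/3$, CART restricted to admissible cuts can be grown until $K=2k-1$.

**Assumption 4** *For some $\beta\in(0,1]$ and all $z$, $\|F(\cdot|z)-F(\cdot|x)\|\le L\|z-x\|^\beta$.*

The last two assumptions are new.

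**Assumption 5** *The splitting rule is coordinatewise.*

**Assumption 6** *For each $h\in(0,1/2)$ there is a measure $\nu_h$ on $\mathbb R$ such that, whenever $\|z-x\|\le h$,*

$$g(z)P(Y\in\cdot\,|X=z)\ge\nu_h\qquad\text{and}\qquad g(z)\le\nu_h(\mathbb R)+L\{\log(1/h)\}^{-(p+1)}.$$

Assumption 6 asks for a logarithmic modulus of continuity at $x$. It holds if $(X,Y)$ has a density with $|f(z,y)-f(x,y)|\le c(y)\|z-x\|^\beta$ and $c$ integrable: give $\nu_h$ the density $(f(x,\cdot)-ch^\beta)_+$. The dominating measure for $Y$ is arbitrary, so discrete responses are allowed.

**Consistency** Below, the constants $C$ and those implied by $\lesssim$ depend only on $p,L,\beta,\gamma,\pi$.

**Theorem 1** *Let the number of trees be arbitrary.*

*(i) Under Assumptions 1–6,*

$$E\sup_y|\hat F(y|x)-F(y|x)|\ \lesssim\ \frac1{\sqrt k}+E\,\mathrm{diam}(R_x)^\beta .$$

*(ii) Under Assumptions 1–4 alone, the same bound holds with $1/\sqrt k$ replaced by $\sqrt{\{1+(p-1)\log\log n\}/k}$.*

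*In both cases $E\,\mathrm{diam}(R_x)^\beta\lesssim(K/n)^a$, for some $a>0$ depending only on $p,L,\beta,\gamma,\pi$.*

By (i), the conditions $k\to\infty$ and $K=o(n)$ suffice for consistency. If $F(\cdot|x)$ is strictly increasing, inversion gives $\hat Q_\alpha(x)\to_pQ_\alpha(x)$ for $0<\alpha<1$. If it has a positive derivative at $Q_\alpha(x)$, the quantile error is $O_p(k^{-1/2}+(K/n)^a)$. The term $k^{-1/2}$ cannot be improved, as it is the order of the error of a single median tree when $Y$ is continuous and independent of $X$. Part (ii) is a localized form of the rectangle argument of Wager and Walther (2015).

**Proof** By (1) and the triangle inequality, one tree suffices. The error is at most one, so $k$, and with it $n$, may be taken larger than any constant. Assumption 4 gives $\|F_{R_x}-F(\cdot|x)\|\le L\,\mathrm{diam}(R_x)^\beta$. It remains to bound the diameter and $E\|G_{R_x}-F_{R_x}\|$.

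*Step 1: uniform bounds.* For $y\le\infty$, let $e(R,y)$ be $\#\{i:X_i\in R,\,Y_i\le y\}$ minus its expectation. In Step 4 the observations are marked, independently of each other, as regular or residual. The versions of $e$ that count only one kind are $e^\circ$ and $e^\bullet$, respectively.

Fix a box $Q$, and let $v$ be the expected number of counted observations in $Q$. The sets $R\times(-\infty,y]$ form a VC class. Hence, for each of the three processes, the supremum $e_Q$ of its absolute value over $R\subseteq Q$ and $y$ satisfies

$$Ee_Q^2\lesssim v,\qquad P\{e_Q>C(\sqrt{vu}+u)\}\le\exp(-u)\quad(u\ge1).\tag{2}$$

These are the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) and Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5).

Every box $R$ lies in a box with corners in $n^{-1}\mathbb Z^p$ and volume at most $|R|+2p/n$. A union bound gives an event $\Omega$, of probability at least $1-1/n$, on which

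$$|e(R,y)|+|e^\circ(R,y)|\lesssim\sqrt{n|R|\log n}+\log n\quad\text{for all }R,y.\tag{3}$$

On $\Omega$, the quantities $n|R|+\log n$ and $m(R)+\log n$ are therefore comparable. Since $m(R)(G_R-F_R)=e(R,\cdot)-F_R\,e(R,\infty)$, it also follows that

$$\|G_R-F_R\|\lesssim\sqrt{\log n/m(R)}.\tag{4}$$

*Step 2: diameters.* This step quantifies Lemma 2 of Meinshausen (2006), along the lines of Wager and Athey (2018). Let $\sqrt n\le K'\le n$ and $T=\lfloor\log(n/K')/\log(1/\gamma)\rfloor$. Nodes of depth below $T$ hold more than $K'$ observations. On $\Omega$, each child of such a node thus has at least a constant fraction $c$ of its volume. So side $j$ shrinks by a factor $1-c$ or less at each such cut with $M_t=\{j\}$. For any node $A$ on the path, possibly chosen from the data,

$$E[\mathrm{diam}(A);\,m(A)\le K']\le p(1-\pi c)^T+1/n\lesssim(K'/n)^{a_0},\tag{5}$$

with a constant $a_0\in(0,1]$. Taking $K'=\max(K,\sqrt n)$ and using Jensen's inequality gives the last claim of the theorem, with $a=a_0\beta/2$.

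*Step 3: part (ii).* Now let $T=\lfloor\log_2(n/k)\rfloor$. For $0\le s\le T$, the boxes of level $s$ are the sets $\{z\in[0,1]^p:|z_j-x_j|\le2^{-\ell_j}\ \forall j\}$, with integers $\ell_j\ge0$ that sum to $T-s$. Each level has at most $(T+1)^{p-1}$ boxes $Q$, and they satisfy $n|Q|\lesssim2^sk$. Every box $R\ni x$ lies in one whose level obeys

$$2^sk\lesssim\max(n|R|,k).\tag{6}$$

To see this, round the sides of $R$ up to powers of two, and decrease the $\ell_j$ if their sum exceeds $T$.

Let $u\ge1$ and $u'=u+(p-1)\log(T+1)$, and suppose $u'\le k$. Apply (2) at level $s$ with $(s+1)u'$ in place of $u$. With probability at least $1-2\exp(-u)$,

$$|e(R,y)|\lesssim\max(n|R|,k)\sqrt{u'/k}\quad\text{for all }R\ni x\text{ and all }y.$$

If $u'/k$ is below a small constant, this forces $n|R_x|\lesssim m(R_x)$, and hence $\|G_{R_x}-F_{R_x}\|\lesssim\sqrt{u'/k}$. For larger $u'/k$ that bound is trivial. Integration over $u$ proves (ii), and also (i) for $p=1$.

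*Step 4: reduction of part (i).* Let $p\ge2$. If $k>n^{3/4}$, then $\mathrm{diam}(R_x)^\beta\ge|R_x|\gtrsim n^{-1/4}$ on $\Omega$, which dominates (4). So let $k\le n^{3/4}$, and set

$$n_0=n^{4/5},\qquad h=n^{-a_0/10},\qquad W=\{z\in[0,1]^p:\|z-x\|\le h\}.$$

Let $t^*$ be the first $t$ with $m_t\le n_0$, and let $\mathcal E=\{t^*<\infty,\ A_{t^*}\subseteq W\}$. If $t^*=\infty$, the right side of (4) at $R_x$ is $\lesssim k^{-1/2}$. By (5), the rest of $\mathcal E^c$ has probability $\lesssim n^{-a_0/10}$, which absorbs the logarithm in (4). Thus $\mathcal E^c\cup\Omega^c$ contributes $\lesssim k^{-1/2}$ to $E\|G_{R_x}-F_{R_x}\|$.

By Assumption 6, the law of $(X,Y)$ dominates the product of Lebesgue measure on $W$ and $\nu_h$. Mark each observation as *regular* with probability equal to the corresponding Radon–Nikodym derivative, and as *residual* otherwise. A regular observation is uniform on $W$, independently of its response, whose distribution function is denoted by $F^\circ$. Residual observations have intensity at most $n\omega$ on $W$, where $\omega\lesssim(\log n)^{-(p+1)}$.

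Let $\Gamma$ be the supremum of $|e^\bullet(R,y)|/\max(n|R|,k)$ over $y$ and boxes with $x\in R\subseteq W$. Intersect the boxes of Step 3 with $W$ and sum the second moments in (2). By (6),

$$E(\Gamma\log n)^2\lesssim(\log n)^{p+1}\omega/k\lesssim1/k.\tag{7}$$

On $\Omega$, a node $R\subseteq W$ on the path, with $m=m(R)$, has $\max(n|R|,k)\lesssim m\log n$. Therefore

$$\#\{\text{residual observations in }R\}\lesssim m(\omega+\Gamma)\log n.\tag{8}$$

Let $m^\circ$ be the number of regular observations in $R$, and $G_R^\circ$ the empirical distribution function of their responses (zero if there are none). Then

$$m(G_R-F_R)=m^\circ(G_R^\circ-F^\circ)+e^\bullet(R,\cdot)-F^\circ e^\bullet(R,\infty)-e(R,\infty)(F_R-F^\circ).$$

Here $\|F_R-F^\circ\|\le L\omega$, and $|e(R,\infty)|\lesssim\sqrt m\log n$ on $\Omega$. So on $\mathcal E\cap\Omega$,

$$\|G_{R_x}-F_{R_x}\|\lesssim\|G^\circ_{R_x}-F^\circ\|+\Gamma\log n+k^{-1/2}.$$

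On the same event, (3) and $m_{t^*}\ge\gamma n_0$ give $\|G^\circ_{A_{t^*}}-F^\circ\|\lesssim\sqrt{\log n/n_0}\lesssim k^{-1/2}$. Part (i) now follows from (7) and Lemma 2. ■

**Lemma 2** *In the setting of Step 4, $E\big[\|G^\circ_{R_x}-G^\circ_{A_{t^*}}\|;\,\mathcal E\big]\lesssim k^{-1/2}$.*

The proof discloses just enough of the data to follow the path to $x$. What is learnt about one column is diluted by cuts in the others, so information does not accumulate along the path.

Five standard facts are used. Let $\xi=(\xi_i)_{i\in H}$ have relative entropy $D$ with respect to a product law $\lambda^H$, and let $\xi_i$ have relative entropy $d_i$ with respect to $\lambda$.

- **(E1)** Conditioning on a variable with at most $s$ values increases $D$, on average, by at most $\log s$.
- **(E2)** Conditioning on $\xi_i$ and deleting this coordinate decreases $D$, on average, by $d_i$.
- **(E3)** Given $H'=\{i:\xi_i\in V\}$, the relative entropy of $\xi_{H'}$ with respect to $\lambda(\cdot|V)^{H'}$ is on average at most $D$.
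- **(E4)** If $H'$ is independent of $\xi$ and $P(i\in H')\le\varphi$ for all $i$, the relative entropy of $\xi_{H'}$ with respect to $\lambda^{H'}$ is on average at most $\varphi D$.
- **(E5)** $Ef(\xi)\le D+\log\int\exp(f)\,d\lambda^H$. In particular $P(\xi_i\in V)\le d_i+2\lambda(V)$. If $\lambda^H(f>c+us)\le\exp(-u^2/2)$ for all $u>0$, then $Ef(\xi)\le c+2s\sqrt{D+1}$.

Facts (E1)–(E3) follow from the chain rule. Fact (E4) is Shearer's inequality: by convexity, each term in the chain rule for $\xi_{H'}$ is at most the corresponding term for $\xi$. Fact (E5) is the Donsker–Varadhan inequality, applied for the last claim to $(f-c)_+^2/(4s^2)$.

**Proof** Choose $\varepsilon\in(0,1/4]$ so small that

$$\rho=\max\Big[1-\pi\gamma/2,\ (1+\varepsilon)\big\{(1-\pi)\gamma^{-\varepsilon}+\pi\sqrt{1-\gamma}\big\}\Big]<1,$$

and then $b\in(0,\varepsilon]$ with $\rho\gamma^{-b}<1$. Put

$$\eta=\frac{\varepsilon\gamma}2,\qquad\zeta=\frac1{4\log(1/\gamma)},\qquad\sigma=\min\Big(\frac b4,\frac{\pi\gamma\zeta}{16}\Big),\qquad\delta_t=\min(m_t,n_0)^{-\sigma}.$$

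The sequence $\delta_t$ is nondecreasing, and $\sqrt{\delta_t}\le\eta$ because $k$ is large. Sums along the path are bounded throughout by using $\gamma m_t\le m_{t+1}\le(1-\gamma)m_t$ and $m_t\ge k$.

*Step 1: exploring the path.* An increasing family of $\sigma$-fields is constructed; the tree itself is not altered. The current $\sigma$-field is $\mathcal G$, and $\mathcal G$-measurable quantities are called public. Initially, $\theta_0$, all responses, all marks and the residual rows are public.

At any moment, $I$ is the row set of the current node $A$, $J_j$ is side $j$ of $A\cap W$, and $\lambda_j$ is the uniform law on $J_j$. Column $j$ has a set $H_j\subseteq I$ of hidden entries, initially all regular rows. These objects are public, as are the $X_{ij}$ with $i\in I\setminus H_j$. Rows in $H=\bigcap_jH_j$ are *intact*, and the other regular rows of $I$ are *spoiled*.

Given $\mathcal G$, let $D^{(j)}$ be the relative entropy of $(X_{ij})_{i\in H_j}$ with respect to $\lambda_j^{H_j}$, and let $d_{ij}$ be that of a hidden entry $X_{ij}$ with respect to $\lambda_j$. Initially all of these vanish and the columns are conditionally independent. Three operations on a publicly chosen column $j$ are used.

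- A *message* publishes a finite-valued function of column $j$ and public quantities.
- A *disclosure* publishes a hidden entry $X_{ij}$ and removes $i$ from $H_j$.
- A *cut*, at a public cut point, publishes which hidden entries of column $j$ lie on the side of $x$. The node is then replaced by its child, and all $H_l$ are intersected with the new row set.

Each operation conditions on a function of one column. The columns therefore stay independent given $\mathcal G$, and the conditional laws of the other columns do not change.

Call an entry *heavy* if its row is intact and $d_{ij}>\delta_t$, where $t$ is the current round. After each operation listed in the round below, the state is *settled* by repeating the following as long as possible: disclose the first heavy entry or, if there is none, the first hidden entry of a spoiled row. A settled state has $H_1=\cdots=H_p=H$ and no heavy entries.

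Heavy entries never occur in two columns at once. Indeed, an operation can create them only in its own column, and they are cleared before another column is touched. Consequently,

$$\text{just before a disclosure of }X_{ij}\text{ spoils row }i,\quad d_{il}\le\delta_t\ \text{ for all }l\ne j.\tag{9}$$

Round $t$ starts at $A_t$, in a settled state with $\sigma$-field $\mathcal G_t$. The exploration is abandoned before round $t^*$ if $A_{t^*}\not\subseteq W$. With $m=m_t$, a round runs as follows.

a) Publish $M_t$. For each candidate score, take the quantiles of orders $1/m,\ldots,(m-1)/m$ of its conditional law. Together with $-\infty$, these points divide $[-\infty,\infty)$ into at most $2pm$ singletons and open intervals. Send the cell of each score as a message. If two scores lie in the same open interval, *abort*. Otherwise it is public whether $A_t$ is the leaf, in which case the exploration ends, and if not, which variable $j$ is selected.

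b) Send one message from column $j$, consisting of its two indices and $m_{t+1}$. It has at most $m^3$ values. Disclose the two corresponding entries in turn, if they are still hidden. The cut point is now public.

c) Let $S_t$ be the number of spoiled rows at this moment, with $S_t=0$ if it is not reached. If $t\ge t^*$ and $|I\setminus H|>\eta m$, *abort*. Otherwise make the cut.

In a), the scores are conditionally independent, and each gives mass at most $1/m$ to each open interval. The probability of ever aborting in a) is thus $\lesssim E\sum_t1/m_t\lesssim1/k$.

Call round $t$ *late* if it is started and $t\ge t^*$. This event belongs to $\mathcal G_t$. Consider a late cut, and let $r$ be the fraction of $J_j$ that it keeps. By Pinsker's inequality, each intact row is kept with conditional probability within $\eta$ of $r$. Since $m_{t+1}$ is already public, summing over the rows gives $|m_{t+1}/m_t-r|\le2\eta$. Hence

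$$r\le(1+\varepsilon)m_{t+1}/m_t,\qquad r+\eta\le1-\gamma/2.\tag{10}$$

*Step 2: a drift inequality.* Write $\langle f\rangle_\tau=E\sum_{t\text{ late}}m_t^{-\tau}f_t$. Suppose that nonnegative integrable variables satisfy, in every late round,

$$E[f_{t+1}1_{\{t+1\text{ late}\}}+f'_t\,|\,\mathcal G_t]\le E[\rho f_t+f''_t\,|\,\mathcal G_t].$$

Multiply by $m_t^{-\tau}$, sum over $t$, and use $m_{t+1}^{-\tau}\le\gamma^{-\tau}m_t^{-\tau}$. For $\tau\in\{\sigma,b\}$ one has $\rho\gamma^{-\tau}<1$, and rearranging gives

$$\langle f+f'\rangle_\tau\lesssim n_0^{-\tau}E[f_{t^*};\,t^*\text{ late}]+\langle f''\rangle_\tau.\tag{11}$$

*Step 3: the entropy stays small.* Let $D_t=\sum_jD^{(j)}$ at the start of round $t$. Let $\Delta_t$ be the sum of the $d_{ij}$ over all disclosures in the round, each evaluated just before the disclosure.

By (E1), the messages of a round add at most $C\log m_t$ to the expected entropy. By (E2), a disclosure subtracts $d_{ij}$ on average. By (E3) and (E4), a cut adds nothing on average. There are $\lesssim\log n$ rounds, so

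$$E[D_{t^*};\,t^*\text{ late}]+E\sum_{t<t^*}\Delta_t\lesssim\log^2n.$$

At a late cut in column $j$, the set of kept rows is conditionally independent of each column $l\ne j$. By (E4) and (10), the cut multiplies $D^{(l)}$ on average by at most $1-\gamma/2$.

Let $\varphi_l=1-\gamma/2$ if $M_t$ is a singleton other than $\{l\}$, and $\varphi_l=1$ otherwise. Condition on $\mathcal G_t$ and $M_t$, and apply (E1) and (E2) before the cut and (E2) after it. This bounds the expectation of $D^{(l)}_{t+1}1_{\{t+1\text{ late}\}}+\varphi_l\Delta^{(l)}_t$ by $\varphi_l(D^{(l)}_t+C\log m_t)$, where $\Delta_t^{(l)}$ is the share of column $l$ in $\Delta_t$. Now $\varphi_l\ge1/2$, and $E\varphi_l\le\rho$ because $p\ge2$. Therefore

$$E[D_{t+1}1_{\{t+1\text{ late}\}}+\Delta_t/2\,|\,\mathcal G_t]\le\rho D_t+C\log m_t.$$

Applying (11) with $\tau=\sigma$ yields

$$\langle D\rangle_\sigma\lesssim1,\qquad E\sum_t\delta_t(\Delta_t+2)\lesssim1,\tag{12}$$

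where the second sum runs over all rounds that are started.

*Step 4: spoiled rows leave the path.* Suppose that disclosing $X_{ij}$ spoils row $i$ in round $s$. Let $\mathcal G$, $J_l$ and $d_{il}$ refer to the moment just before. The contribution of the row to $\sum_{t\text{ late}}m_t^{-b}S_t$ is at most

$$w=\sum_{t\ge s,\ t\text{ late}}m_t^{-b}1_{\{X_i\in A_t\}}\lesssim1.$$

Put $\mu=\min(m_s,n_0)$, $\delta=\delta_s$, $s'=\max(s,t^*)$ and $T=\lceil\zeta\log\mu\rceil$. If $t^*=\infty$, then $w=0$. For $t\le s'+T$ one has $m_t\ge\gamma^{T+1}\mu\gtrsim\mu^{3/4}$. These terms of $w$ sum to $\lesssim\mu^{-3b/4}\le\delta^2$.

The sets $M_{s'+1},\ldots,M_{s'+T}$ are i.i.d. given $\mathcal G$ and $s'<\infty$. By Chernoff's bound, every singleton occurs among them at least $\pi T/2$ times, except with probability at most $p\exp(-\pi T/8)\le p\delta^2$. Outside this exception, (10) shows that for late $t>s'+T$, side $l$ of $A_t$ has length at most $(1-\gamma/2)^{\pi T/2}|J_l|\le\delta|J_l|$. The remaining terms of $w$ then vanish unless $|X_{il}-x_l|\le\delta|J_l|$ for all $l$.

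Use this last condition in column $j$ and in one other column. By conditional independence, (E5) and (9), its conditional probability is at most $(d_{ij}+4\delta)\cdot5\delta$. Altogether,

$$E[w|\mathcal G]\lesssim\delta_s\max(d_{ij},\delta_s).$$

A spoiling disclosure concerns either a heavy entry or one of the two entries in b). So the maxima in round $s$ add up to at most $\Delta_s+2$, and (12) gives

$$\langle S\rangle_b\lesssim1.\tag{13}$$

An abort in c) requires more than $\eta m_t/2$ spoiled rows or more than $\eta m_t/2$ residual rows. The first case has probability $\lesssim\langle S\rangle_1\le k^{b-1}\langle S\rangle_b$. The second has probability $\lesssim1/k$, by (7) and (8). Thus

$$P(\text{abort})\lesssim k^{-1/2}.\tag{14}$$

*Step 5: discrepancy in one variable.* At the start of a late round, write $m=m_t$, $\kappa=1/2-\varepsilon$ and $U_l(q)=\{z\in J_l:|z-x_l|\le q|J_l|\}$. With $V$ ranging over intervals, define

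$$Z_l(q)=\sup_y\ \inf_{c\in\mathbb R}\ \sup_{V\subseteq U_l(q)}\Big|\#\{i\in I\text{ regular}:Y_i\le y,\ X_{il}\in V\}-c|V|\Big|,$$

$$N^{(l)}=m^{-1/2}\sup_{1/m\le q\le1}q^{-\kappa}Z_l(q),\qquad N_t=\sum_lN^{(l)}.$$

At $t^*$, inequality (3) gives $Z_l(q)\lesssim\sqrt{mq}\,\log n$ on $\Omega$. Since $N^{(l)}\le n$ always, $E[N_{t^*};\,t^*\text{ late}]\lesssim\log n$. In what follows, primes denote values after the cut.

Suppose first that the cut is in column $l$. For $1/m'\le q\le1$, the number $\bar q=q\max(r,m'/m)$ lies in $[1/m,1]$, and $U_l'(q)\subseteq U_l(\bar q)$. Hence $Z'_l(q)\le Z_l(\bar q)$, and by (10),

$$N^{(l)\prime}\le(1+\varepsilon)\gamma^{-\varepsilon}N^{(l)}.\tag{15}$$

Suppose next that the cut is in column $j\ne l$. Write $1_{\{i\in I'\}}=r+u_i$, and let $H$ be the set of intact rows just before the cut. Then $Z'_l(q)\le rZ_l(q)+S_t+\Phi_q$, where

$$\Phi_q=\sup_{y,\ V\subseteq U_l(q)}\Big|\sum_{i\in H}u_i1_{\{Y_i\le y\}}\big(1_{\{X_{il}\in V\}}-\lambda_l(V)\big)\Big|.$$

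The centring is allowed because, for each $y$, it changes the sum by a multiple of $|V|$, which is absorbed into $c$.

Given the $\sigma$-field just before the cut, columns $j$ and $l$ are independent. Lemma 3 below bounds the conditional mean of $\Phi_q$ by $C(\sqrt{mq}+1+D^-)$, where $D^-$ is the total entropy at that moment. Since $\Phi_q$ increases in $q$, the supremum of $q^{-\kappa}\Phi_q$ is at most twice the sum over dyadic $q\in[1/m,1]$. Also $r\sqrt{m/m'}\le(1+\varepsilon)\sqrt{1-\gamma}$, by (10). It follows that

$$N^{(l)\prime}\le(1+\varepsilon)\sqrt{1-\gamma}\,N^{(l)}+\Xi,\tag{16}$$

where $\Xi\ge0$ has conditional mean $\lesssim1+m^{-\varepsilon}(S_t+D^-)$. Moreover $E[D^-|\mathcal G_t]\le D_t+C\log m$.

With probability at least $\pi$, independently of $\mathcal G_t$ and $N^{(l)}$, the set $M_t$ is a singleton other than $\{l\}$, so that only case (16) can occur. By (15), (16) and the choice of $\rho$, Step 2 applies with $f=N$, $f'=0$ and $f''_t=C\{1+m_t^{-\varepsilon}(S_t+D_t)\}$. Using (12), (13), $\sigma\le b\le\varepsilon$ and $k\le n^{3/4}$,

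$$\langle N\rangle_b\lesssim n_0^{-b}\log n+k^{-b}\big(1+\langle S\rangle_\varepsilon+\langle D\rangle_\varepsilon\big)\lesssim k^{-b}.\tag{17}$$

*Step 6: summing along the path.* Consider a late cut in column $j$. Let $c(y)$ and $c'(y)$ count the regular responses not exceeding $y$ in the parent and in the child. Taking $V=J_j$ and $V=J_j'$ in the definition of $Z_j$ shows that $|c'(y)-rc(y)|\le2Z_j(1)$ for all $y\le\infty$. Since there was no abort in c), $c'(\infty)\ge(\gamma-\eta)m_t\ge\gamma m_t/2$. The identity

$$c'(\infty)\big(G^\circ_{A_{t+1}}-G^\circ_{A_t}\big)=(c'-rc)-G^\circ_{A_t}\{c'(\infty)-rc(\infty)\}$$

now gives $\|G^\circ_{A_{t+1}}-G^\circ_{A_t}\|\le8N_t/(\gamma\sqrt{m_t})$.

On $\mathcal E$, the exploration either aborts or reaches the leaf. By (14) and (17), the expectation in the lemma is therefore

$$\lesssim P(\text{abort})+\langle N\rangle_{1/2}\lesssim k^{-1/2}+k^{b-1/2}\langle N\rangle_b\lesssim k^{-1/2}.\qquad■$$

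It remains to prove the bound used in Step 5. The entropies enter it additively, and this is what keeps logarithms out of Theorem 1(i).

**Lemma 3** *Let $\xi,\xi'$ be independent real random vectors indexed by $H$, with $|H|\le m$. Let $D,D'$ be their relative entropies with respect to product laws $\lambda^H,\lambda'^H$. Fix numbers $y_i$ and intervals $U,J'$ with $\lambda(U)\le2q$. Put $u_i=1_{\{\xi_i'\in J'\}}-\lambda'(J')$ and*

$$\Phi(w)=\sup_{y,\ V\subseteq U}\Big|\sum_{i\in H}w_i1_{\{y_i\le y\}}\big(1_{\{\xi_i\in V\}}-\lambda(V)\big)\Big|,$$

*where $V$ ranges over intervals. Then $E\Phi(u)\lesssim\sqrt{mq}+1+D+D'$.*

**Proof** Write $|w|_2$ for the Euclidean norm. For fixed points $z_i$ and independent random signs $s_i$, Dudley's entropy bound for VC classes gives

$$E\sup_{y,V}\Big|\sum_is_iw_i1_{\{y_i\le y,\ z_i\in V\}}\Big|\lesssim|w|_2.\tag{18}$$

Fix $w$. If $\xi$ had law $\lambda^H$, symmetrization and (18) would give $E\Phi(w)\lesssim|w|_2$. The bounded differences inequality would give a sub-Gaussian upper tail with scale $|w|_2$. Under the actual law of $\xi$, (E5) therefore yields

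$$\Psi(w):=E\Phi(w)\lesssim|w|_2\sqrt{1+D}.$$

The function $\Psi$ is a seminorm. It is thus convex and Lipschitz, with a constant $s\lesssim\sqrt{1+D}$. By independence, $E\Phi(u)=E\Psi(u)$.

Now keep the actual law of $\xi$, and suppose for the moment that $\xi'$ has law $\lambda'^H$. The $u_i$ are then independent and centred, and each ranges over an interval of length one. Condition on $\xi$, symmetrize, and apply (18) separately to the terms with $1_{\{\xi_i\in V\}}$ and with $\lambda(V)$. This gives

$$E\Psi(u)\lesssim E\sqrt{\#\{i:\xi_i\in U\}}+\lambda(U)\sqrt m\lesssim\sqrt{mq+D},$$

because $E\#\{i:\xi_i\in U\}\le D+2m\lambda(U)$ by (E5). The concentration inequality for convex Lipschitz functions (Boucheron et al., 2013, Theorem 6.10) states that $\Psi(u)$ exceeds its mean by more than $vs$ with probability at most $\exp(-v^2/2)$.

Returning to the actual law of $\xi'$ by (E5),

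$$E\Psi(u)\lesssim\sqrt{mq+D}+\sqrt{(1+D)(1+D')}\lesssim\sqrt{mq}+1+D+D'.\qquad■$$

Theorem 1 has limits. It concerns each point separately, in fixed dimension, and the exponent $a$ has not been optimized. Any gain from averaging trees is ignored. Unbalanced cuts and a fixed *mtry* above one fall outside Assumption 3. Finally, Assumption 6 does not follow from the Lipschitz condition of Meinshausen (2006), although the next section shows that it cannot simply be dropped.

## 5. Examples

Let $p=2$ and $x=(0,0)$, let $X$ be uniform, and let $M$ be $\{1\}$ or $\{2\}$ with equal probability.

**Proposition 4** *There is $c>0$ with the following property. If $k\to\infty$ and $k\le c\log\log n$, some splitting rule satisfies Assumptions 2 and 3, with $K=2k$ and $\gamma=1/5$, and has*

$$\liminf_{n\to\infty}E\hat F(0|x)\ge3/4$$

*for any number of trees, whenever $1_{\{Y\le0\}}$ is a fair coin independent of $X$.*

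Since $F(0|x)=1/2$, such a forest is inconsistent. The order $\log\log n$ in Theorem 1(ii) is therefore sharp for $p=2$.

**Proof** For integers $1\le l\le(\log n)^{1/4}$, define targets $R_l=[0,s_l]\times[0,s_l']$ by

$$s_l=(2k/n)^{1/2}\,2^{l\sqrt{\log n}},\qquad s_ls_l'=2k/n.$$

Call $R_l$ *good* if every box $R=[0,s]\times[0,s']$ between $R_l$ and the unit square has $0.9\le m(R)/(n|R|)\le1.1$. Approximate such boxes from inside and outside by boxes with sides $1.01^is_l$ and $1.01^js_l'$, truncated at one. By Chernoff's bound, a target fails to be good with probability at most $\sum_{i,j\ge0}2\exp(-c'k\,1.01^{i+j})$, for an absolute $c'>0$. This tends to zero.

Let $\Lambda\ge1$ be an absolute constant, chosen below. Two dilated targets $\Lambda R_l$ overlap in area at most $\Lambda^2(2k/n)2^{-\sqrt{\log n}}$. So, with probability tending to one, at least half of the targets are good and no observation lies in two dilated targets.

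Given such covariates, the events that all responses in $\Lambda R_l$ are nonpositive are independent. For a good target this event has probability at least $2^{-3\Lambda^2k}\ge(\log n)^{-1/8}$, if $c$ is small. With probability tending to one it thus occurs for some good target. The rule selects the first such target, if there is one.

Write the current node on the path as $[0,2^vs_l]\times[0,2^{v'}s_l']$. While $\min(v,v')\ge2$, the rule divides the offered side by four if its exponent is at least the other one, and by two otherwise. All other nodes, including all nodes when no target is selected, are cut at the median until they hold fewer than $2k$ observations. Goodness of the target ensures Assumptions 2 and 3.

Condition on the data, and consider $\psi=1.25^{|v-v'|}\,1.02^{-(v+v')}$. Initially $\psi\le1$ for large $n$. When $|v-v'|\ge2$, a cut multiplies $\psi$ on average by

$$(1.25^{-2}\cdot1.02^2+1.25\cdot1.02)/2<1.$$

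Otherwise, the new value is at most $1.25^3\cdot1.02^{-(v+v')}$, in terms of the new exponents. These bounds have a bounded sum along the path, since $v+v'$ stays nonnegative and drops by at least one at each cut. So $E\psi$ is bounded by an absolute constant at the first time that $\min(v,v')<2$.

At that time $\psi\gtrsim(1.25/1.02)^{\max(v,v')}$. By Markov's inequality, $\Lambda$ can be chosen, independently of the target, so that the node lies in $\Lambda R_l$ with probability at least $3/4$. In that case $G_{R_x}(0)=1$. ■

**Without Assumption 5** Let $Y$ be standard normal and independent of $X$. Assumptions 1–4 and 6 hold, and so do all five assumptions of Meinshausen (2006). Yet the forest of Proposition 4 is inconsistent.

**Without Assumption 6** The same rule is coordinatewise if the responses determine the covariates, and Assumption 4 does not prevent this.

Let $U$ be uniform on $[0,1/2]^2$ and independent of $X$. Form a binary sequence with independent fair bits in the odd positions. Fill the even positions with the binary digits of the four coordinates of $(U,U+X/2)$. Use a fixed schedule in which every digit recurs infinitely often and no $l$-th digit appears before position $4l-2$. Overwrite an initial segment, of independent geometric length at least one, with fresh fair bits. Let $Y$ be the standard normal quantile of the number with this binary expansion.

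Then $X$ can almost surely be read from the tail of the expansion. The sign of $Y$ is a fair coin independent of $X$, and each $F(\cdot|z)$ is continuous and strictly increasing.

To check the Lipschitz condition, fix $U$ and the geometric length. If $U+z/2$ and $U+z'/2$ first differ in an $l$-th digit, the two laws agree on the first $4l-3$ bits, and at least $2l-1$ of these are independent and fair. Their Kolmogorov distance is then at most $2^{1-2l}$. This case has probability $\lesssim2^l\|z-z'\|$, and summing over $l$ gives $\|F(\cdot|z)-F(\cdot|z')\|\lesssim\|z-z'\|$. Assumptions 1–5 thus hold, and the forest is again inconsistent.

## 6. Conclusions

For balanced, randomized trees that score variables separately, reusing the responses costs at most a constant factor in the stochastic error at any point where the joint law is mildly continuous. Quantile regression forests built from such trees are consistent under the leaf-size conditions proposed in 2006, with a stochastic term of the optimal order $k^{-1/2}$. This is a property of the way splits are searched for. A rule that inspects several variables jointly can steer towards atypical leaves, and is safe in general only when $k/\log\log n$ is large.

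## References

S. Athey, J. Tibshirani, and S. Wager. Generalized random forests. *Annals of Statistics*, 47:1148–1178, 2019.

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *Proceedings of FOCS*, 1986.

J. Bettinger and F. Portier. A new look at forests: the double bootstrap random forest. arXiv:2612.09941, 2026.

J. Bettinger, F. Portier, and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.

M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, 41:1299–1317, 2012.

D. Chetverikov, A. Shaikh, and D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.

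K. Elie-Dit-Cosaque and V. Maume-Deschamps. Random forest estimation of conditional distribution functions and conditional quantiles. *Electronic Journal of Statistics*, 16, 2022. arXiv:2006.06998.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proceedings of FOCS*, 2017.

N. Meinshausen. Quantile regression forests. *Journal of Machine Learning Research*, 7:983–999, 2006.

R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19:403–435, 1999.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*, 2016.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113:1228–1242, 2018.

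S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.
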